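# From Node Importance to Optimal Transport: The Limits of 𝕏-Learning on Every Network and Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well 𝕏-Learning (𝕏L) can perform on a given network with a given placement of data, when routes, training durations, collisions and the number of walkers are all optimized. The answer is set by one number $W$, the cost of transporting the nodes' data imbalance across the graph. For large $K$, the best trajectory-averaged error after $K$ jumps is of order $(W/K)^{2/3}$. This holds up to a constant when the heterogeneity has bounded dimension, and up to a polylogarithmic factor in general. The main tool is a Steinitz lemma on graphs. We also prove a formal version of the conjecture of Salihovic et al. that optimal traversal must use data and topology together.

## 1 Introduction

### 1.1 Distributed ML with Mobile Models

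Federated learning (FedL) and fog learning (FogL) attach one model to each device and exchange models along fixed paths. In 𝕏L, proposed by Salihovic, Abdisarabshali, Langberg and Hosseinalipour [1], the models are *walkers*. Each walker chooses where to jump, how long to train there, and whether to average with other walkers that it meets.

This freedom leads to the central problem of [1]: choose these behaviors to minimize the average squared gradient norm for a given number of jumps. That problem was left open.

### 1.2 Notion of Node Importance in 𝕏L

A node can be valuable for its data or for its position. In the experiments of [1], a weighted sum of data quality and betweenness centrality guides the walker better than either score alone. Its authors conjecture that optimal traversal needs more than topology-only or data-only methods can offer. They also ask how the two qualities should be combined, and what causes the diminishing reward from additional walkers.

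### 1.3 From Node Importance to Optimal Transport

Training at a node pushes the model toward that node's data. This bias must be cancelled at nodes with opposite data, and until then the walker carries it. A traversal is therefore a way of shipping bias across the graph, and the walker's error is the size of its load. We show that this picture is quantitatively correct.

> **Box 1: Main Result.** Consider any connected graph with $n$ nodes and any data distribution with $d$-dimensional heterogeneity. Let $W$ be its transport cost, $\beta$ the smoothness and $\Delta$ the initial loss gap. For $K$ above an explicit threshold, set $\mathcal R=(\beta\Delta W/K)^{2/3}$.
>
> - No policy, with any number of walkers, has worst-case error below $\mathcal R/11$.
> - One walker with $d+1$ extra scalars of state has error $O(d^{1/3}\mathcal R)$. The factor $d^{1/3}$ cannot be improved in general.
> - $O(n\log n)$ colliding walkers have error $O(\mathcal R\log^{4/3}n)$ for every $d$.

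## 2 Related Work, Scenarios, and Formulation

### 2.1 Related Work

**(1) Random walk-based learning.** The standard guarantee for SGD along a Markov chain is of order $K^{-1/2}$ and depends on the mixing time [2]. The chain has been tuned by bandit feedback [3], long jumps [4] and self-repulsion [5]. These works analyze particular rules and do not identify the best one. Variance-reduced token methods [2, 6] converge faster, but they store corrections at the nodes and change the update. Lower bounds for several meeting tokens on complete graphs are given in [7].

**(2) Example ordering.** When any dataset may follow any other, gradient balancing attains the rate $K^{-2/3}$ [8]. Lower bounds for general orderings appear in [9]. The underlying tool is the Steinitz lemma, whose Euclidean constant is $\Theta(\sqrt d)$ [10]. Here the order must follow the edges of a graph, and we seek the optimum for each data placement. Our lemma allows variable training durations, so it does not imply [10].

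**(3) Data-aware gossip.** Le Bars et al. [11] and Dandi et al. [12] fit gossip weights to the data. Their upper bounds concern one algorithm and involve its spectral gap.

**(4) Borrowed tools.** Our $W$ is a graph version of the vector-valued earth mover's distance [13]. For scalar loads, transport lower bounds are familiar from capacitated vehicle routing [14]. Our jump rule adapts the rejection-free mechanism of event-chain and zig-zag samplers [15, 16]. Densities of small Fisher information or directional variation are used for vector balancing in [17, 18]. The multi-walker scheme uses the tree embedding of [19].

### 2.2 Scenarios of Interest

Let $G=(\mathcal U,\mathcal E)$ be connected, with $n\ge2$ nodes and diameter $D$. Node $u$ holds a fraction $p_u\ge0$ of the data and has local loss $\mathfrak L_u$. The global loss is $\mathfrak L=\sum_up_u\mathfrak L_u$.

We describe the data distribution by *signatures* $a_u\in\mathbb R^d$ with $\sum_up_ua_u=0$. They bound how the local gradients deviate from the global one, as made precise in Assumption 2. Three cases are worth keeping in mind.

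*1. Label skew.* Suppose $\mathfrak L_u=\sum_j\xi_{uj}\mathfrak L^{j}$, where $\xi_u$ is the label histogram of $u$ and $\mathfrak L^j$ is the loss on class $j$, as in [11]. Take $a_u=\zeta(\xi_u-\sum_vp_v\xi_v)$, where $\zeta$ bounds the operator norm of the matrix with columns $\nabla\mathfrak L^j-\nabla\mathfrak L$. With ten labels, $d\le9$ regardless of the model size.

*2. Unrelated datasets.* Take uniform $p$ and *simplex signatures*, meaning $\|a_u\|=1$ and $\langle a_u,a_v\rangle=-1/(n-1)$ for $u\ne v$.

*3. No side information.* The walker can measure $a_u=\nabla\mathfrak L_u-\nabla\mathfrak L$ during training. Theorem 2 covers this case.

### 2.3 Overarching Formulation

A *policy* controls $R$ walkers for $K$ rounds. All walkers start with the model $0$, at nodes chosen by the policy. Each round has three stages.

1. **Train.** A walker at $u$ takes finitely many steps $\omega\leftarrow\omega-h\nabla\mathfrak L_u(\omega)$. Its step sizes are nonnegative and sum to at most $1/\beta$, which the step-size condition of [1, Theorem 1] also implies. The resulting model of walker $r$ in round $k$ is $\omega_r^{(k)}$.
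2. **Jump.** Each walker stays or moves to a neighbor.
3. **Collide.** Walkers at the same node may average their models with any doubly stochastic matrix.

All choices may be random and may depend on the whole history. The *error* is

$$\mathcal J=\frac1{RK}\sum_{k=1}^K\sum_{r=1}^R\mathbb E\big\|\nabla\mathfrak L(\omega_r^{(k)})\big\|^2.$$

Let $RT_u$ be the expected sum of all step sizes used at $u$, and let $T=\sum_uT_u$. The policy is *fair* if $T_u=p_uT$ for all $u$. This is the data-proportional participation that [1] asks for. Corollary 1 also treats policies without this constraint.

⋆ **Scope of This Work.** Our lower bounds concern the dynamics above, which exclude gradient corrections. They bound the average error along the trajectory, not the error of a selected final model. For $R=1$, $\mathcal J$ is the performance term of [1, Eq. (1)]. For $R>1$ we evaluate the models that the walkers hold, as in the experiments of [1], whereas that equation evaluates their hypothetical average.

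## 3 𝕏-Learning with a Single Random Walker

### 3.1 Node Importance/Centrality

**Definition 1 (Transport Cost).** A *flow* assigns vectors $F_{uv}=-F_{vu}\in\mathbb R^d$ to the edges. Its cost is $\sum_{e\in\mathcal E}\|F_e\|$. We define

$$W=\min\Big\{\sum_{e\in\mathcal E}\|F_e\|\ :\ \sum_{v\sim u}F_{uv}=p_ua_u\ \text{ for all }u\Big\}.\tag{1}$$

This is a second-order cone program. We assume $W>0$ and fix an optimal flow $F$. The *importance* of node $u$ is its share of this flow, $\sum_{v\sim u}\|F_{uv}\|/(2W)$.

This quantity is a data-dependent betweenness. With two labels, the flow runs along shortest paths from nodes with a surplus of one label to nodes with a deficit. With simplex signatures on a tree, $\|F_e\|$ is proportional to the square root of the betweenness of $e$. A bridge between two regions that are each balanced carries no flow, however central it is.

### 3.2 Elastic Learning with a Load-Carrying Walker

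The walker keeps a vector $x$ in the box $\mathcal B=(-\pi W,\pi W)^d$ and a clock $\theta\in[0,1)$. During a round at $u$, it lets $x$ move with velocity $a_u$ and $\theta$ with velocity $1$. The round ends at the first of two events.

- The clock reaches $1$. The walker stays at $u$ and resets $\theta$ to $0$.
- The walker jumps to a neighbor $v$, which happens at rate
$$\lambda_{uv}(x)=\frac1{p_uW}\Big(\sum_{i=1}^dF_{uv,i}\tan\frac{x_i}{2W}\Big)_+.\tag{2}$$

If $p_u=0$, the walker leaves at once and chooses $v$ in proportion to the positive part in (2). The duration $h\in[0,1]$ of the round determines how much the walker trains at $u$. Informally, it crosses an edge when its load points in the direction that the optimal flow needs on that edge.

**Lemma 1 (Steinitz Lemma on Graphs).** *This walker has a stationary law under which its nodes $v_k$ and durations $h_k$ satisfy the following.*

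1. *$\mathbb E[h_k\mathbf 1\{v_k=u\}]=\bar hp_u$ for all $u$, where $\bar h\in[\tfrac12,1]$.*
2. *Almost surely, $\big\|\sum_{k=i}^jh_ka_{v_k}\big\|_\infty\le2\pi W$ for all $i\le j$.*
3. *A round ends by crossing edge $e$ with probability between $\|F_e\|/(5W)$ and $\|F_e\|/W$.*

*Proof.* See Appendix A.

The bound in item 2 holds for all time and has no logarithmic factor. By item 3, the walker arrives at each node with a frequency proportional, up to constants, to its importance.

### 3.3 The Role of Memory

The same number $W$ governs reversible walkers without state, but their load grows like $\sqrt N$ over $N$ rounds.

**Proposition 1.** *Let $P$ be an irreducible reversible chain on $G$ with $P_{uu}\ge\frac12$, started from its stationary law $\varpi$. Use the fair durations $h_k=p_{v_k}/\varpi_{v_k}$. Then*

$$4W^2\le\inf_P\lim_{N\to\infty}\frac1N\mathbb E\Big\|\sum_{k=1}^Nh_ka_{v_k}\Big\|^2\le8W^2.$$

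*Proof.* See Appendix A.

## 4 𝕏-Learning with Multiple Random Walkers

### 4.1 What Collisions Cannot Do

Averaging redistributes bias among the walkers at a node but preserves its sum. The expected bias carried across the edges therefore still forms an approximately feasible flow for (1). Deploying $R$ walkers multiplies the number of jumps by $R$. It also multiplies the bias to be shipped by $R$, because all $R$ models must be trained. The resulting lower bound does not depend on $R$.

### 4.2 Collaboration Among Walkers

A lone walker that crosses an edge carries all $d$ coordinates of its load, although only one direction is useful there. Collisions can remove most of this waste.

We cluster the graph hierarchically and let walkers shuttle between each cluster and its parent. More walkers are assigned where the cluster's imbalance is larger. They average at both ends of each trip and train only at the leaves. Their biases then behave like the potentials of an electrical network, with a small drop across each link. Appendix D gives the construction.

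## 5 Convergence Analysis

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1 (Smoothness).** Each $\nabla\mathfrak L_u$ is $\beta$-Lipschitz, and $\mathfrak L(0)-\inf\mathfrak L\le\Delta$.

**Assumption 2 (Structured Dissimilarity).** For all models $\omega$ and all real coefficients $(c_u)$,

$$\Big\|\sum_uc_u\big(\nabla\mathfrak L_u(\omega)-\nabla\mathfrak L(\omega)\big)\Big\|\le\Big\|\sum_uc_ua_u\Big\|.$$

Fix $G$, $p$ and $a$. An *instance* is a family of losses, in any dimension, that satisfies both assumptions. Let $\mathrm{Opt}_R(K)$ be the infimum over fair $R$-walker policies of the worst-case error over instances. Set

$$K_0=\max\big\{D^2,\ W/\sqrt{\beta\Delta},\ \beta\Delta D^6/W^2\big\}.$$

**Theorem 1 (Transport Barrier).** *For every $K\ge K_0$, there is a convex instance on which every fair policy, with any number of walkers, has*

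$$\mathcal J\ge\frac1{11}\Big(\frac{\beta\Delta W}K\Big)^{2/3}.$$

*This holds even if the policy knows the instance.*

*Proof.* See Appendix B.

**Theorem 2 (One Walker).** *For every $K$, there is a fair single-walker policy that satisfies, on every instance,*

$$\mathcal J\le C\Big[\Big(\frac{\beta\Delta\sqrt d\,W}K\Big)^{2/3}+\frac{\beta\Delta D}K\Big].\tag{3}$$

*(a) If each round instead uses $\ell$ SGD iterations, with conditionally unbiased gradients of variance at most $\sigma^2$, the bound increases by $C\sqrt{\beta\Delta\sigma^2/(\ell K)}$.*

*(b) Suppose only that Assumption 1 holds and that, for every $\omega$, the vectors $\nabla\mathfrak L_u(\omega)-\nabla\mathfrak L(\omega)$ span at most $d$ dimensions and have transport cost at most $W$. A walker that measures and stores these vectors attains (3) with $n$ in place of $D$.*

*Proof.* See Appendix C.

**Theorem 3 (Colliding Walkers).** *For every $K$, there is a fair policy with at most $Cn\log n$ walkers that satisfies, on every instance,*

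$$\mathcal J\le C\Big[\Big(\frac{\beta\Delta W\log^2n}K\Big)^{2/3}+\frac{\beta\Delta D\log n}K\Big].$$

*Proof.* See Appendix D.

**Corollary 1 (Optimal Performance of 𝕏L).** *Let $K\ge K_0$ and $\mathcal R=(\beta\Delta W/K)^{2/3}$. Then*

$$\frac{\mathcal R}{11}\le\inf_R\mathrm{Opt}_R(K)\le C\min\{d^{1/3},\log^{4/3}n\}\,\mathcal R,\qquad\mathrm{Opt}_1(K)\le Cd^{1/3}\mathcal R.$$

*Let $W^\star$ be the least value of (1) when $p$ is replaced by a probability vector $q$ with $\sum_uq_ua_u=0$. If fairness is dropped and $W^\star>0$, the same bounds hold for all large $K$ with $W^\star$ in place of $W$.*

*Proof.* See Appendix E.

**Interpretation of the Result.** Up to the stated factors, the graph and the data affect the optimal error only through $W$. Mixing times, hitting times and spectral gaps do not appear.

Under label skew with a bounded number of labels, one walker that follows (2) is within a constant factor of the best policy with any number of walkers. In this regime, larger gains from extra walkers must come from averaging SGD noise or from compensating for a poor route. For high-dimensional heterogeneity, extra walkers can be essential.

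**Theorem 4 (Diminishing Reward).** *Take uniform $p$ and simplex signatures, and let $K$ be sufficiently large in terms of $n$, $R$ and $\beta\Delta$.*

*(a) On every graph and for $R\le n/2$, some instance forces $\mathcal J\ge c\big(\beta\Delta\sqrt n/(RK)\big)^{2/3}$ for every $R$-walker policy, fair or not.*

*(b) On the complete graph, $\frac12\le W\le1$, and for every $R$,*

$$\mathrm{Opt}_R(K)=\Theta\Big(\Big[\frac{\beta\Delta}K\Big(1+\frac{\sqrt n}R\Big)\Big]^{2/3}\Big).$$

*Proof.* See Appendix E.

**Interpretation of the Result.** Here $d=n-1$, so the factor $d^{1/3}$ for one walker is sharp. On the complete graph, the error falls like $R^{-2/3}$ and saturates at about $\sqrt n$ walkers.

To formalize the conjecture of [1], place the datasets on the nodes uniformly at random. A single-walker policy is *topology-only* if its route and step sizes are drawn independently of the data. It is *data-only* if its sequence of datasets and step sizes is drawn independently of the placement, and it travels between consecutive datasets without training.

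**Corollary 2 (Data and Topology Are Both Needed).** *On the $\sqrt n\times\sqrt n$ grid with uniform $p$ and $n$ even, give half of the datasets the signature $+1$ and the other half $-1$. For all large $K$, the error averaged over placements is*

- *at most $C(\beta\Delta\sqrt{\log n}/K)^{2/3}$ for the walker of Theorem 2;*
- *at least $c(\beta\Delta\sqrt n/K)^{2/3}$, for suitable losses, for every topology-only policy and every data-only policy.*

*Proof.* See Appendix F.

**Interpretation of the Result.** Ignoring either kind of information multiplies the number of jumps needed for a small error by $\Omega(\sqrt{n/\log n})$, even with two labels.

> **Box 2: Future Research Directions.**
>
> - *Logarithmic factors.* Is the $\log^{4/3}n$ in Corollary 1 needed when $d$ is large?
> - *Intermediate swarms.* Do about $\sqrt n$ walkers reach the transport barrier, up to logarithms, on every graph?
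> - *Short horizons.* What replaces $W$ when $K<K_0$?

## 6 Conclusion

Designing the traversal in 𝕏L is, up to the factors stated, an optimal transport problem. Its value determines the best achievable error, and its optimal flow supplies both a node importance and a jump rule. One walker suffices when the heterogeneity has low dimension, and collisions remove the dependence on dimension otherwise.

## Appendix A: Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Define the probability density

$$\rho(x)=\prod_{i=1}^d\frac1{\pi W}\cos^2\frac{x_i}{2W}\quad\text{on }\mathcal B,$$

extended by zero. It is $C^1$ on $\mathbb R^d$. Put

$$\Phi_{uv}=\langle F_{uv},-\nabla\rho\rangle_+,\qquad\mathrm{In}_u=\sum_{v\sim u}\Phi_{vu},\qquad\mathrm{Out}_u=\sum_{v\sim u}\Phi_{uv}.$$

When $p_u>0$, rule (2) says that $\lambda_{uv}=\Phi_{uv}/(p_u\rho)$. Since $\Phi_{vu}-\Phi_{uv}=\langle F_{uv},\nabla\rho\rangle$, the constraint in (1) gives

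$$\mathrm{In}_u-\mathrm{Out}_u=p_u\langle a_u,\nabla\rho\rangle.\tag{4}$$

*Total flux.* Under $\rho$, the coordinates of $\nabla\log\rho$ are independent and symmetric. Each has second moment $1/W^2$ and first absolute moment $2/(\pi W)$. Hence, for $e=\{u,v\}$,

$$\frac{\sqrt2}\pi\frac{\|F_e\|}W\le\int(\Phi_{uv}+\Phi_{vu})\,dx=\mathbb E_\rho|\langle F_e,\nabla\log\rho\rangle|\le\frac{\|F_e\|}W.\tag{5}$$

The upper bound is Cauchy–Schwarz. For the lower bound, condition on the absolute values of the coordinates, apply Khintchine's inequality with constant $1/\sqrt2$, and then apply Jensen's inequality. In particular, $\Lambda=\sum_u\int\mathrm{In}_u\,dx\le1$.

*Invariance.* Define a measure $\nu$ on the states $(u,x,\theta)$ at the start of a round by

$$\nu(\{u\},dx,d\theta)=p_u\rho(x)\,dx\,\delta_0(d\theta)+\mathrm{In}_u(x)\,dx\,d\theta.$$

Its mass is $1+\Lambda$. Run one round from $\nu$, provisionally discarding any trajectory that reaches $\partial\mathcal B$.

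Suppose $p_u>0$, and let $\lambda_u=\sum_v\lambda_{uv}$. For $x\in\mathcal B$, define the survival factor

$$s_t(x)=\exp\Big(-\int_0^t\lambda_u(x-ra_u)\,dr\Big)$$

if $x-ta_u\in\mathcal B$, and $s_t(x)=0$ otherwise. By (4), as long as $x-ta_u\in\mathcal B$,

$$\frac d{dt}\big[p_u\rho(x-ta_u)s_t(x)\big]=-\mathrm{In}_u(x-ta_u)\,s_t(x).$$

The bracket tends to zero if $x-ta_u$ approaches $\partial\mathcal B$. Integrating gives, for every $\theta\in[0,1]$,

$$p_u\rho(x)=p_u\rho(x-\theta a_u)s_\theta(x)+\int_0^\theta\mathrm{In}_u(x-ta_u)s_t(x)\,dt.\tag{6}$$

A round that passes through $(u,x,\theta)$ began either at $(u,x-\theta a_u,0)$ or at $(u,x-ta_u,\theta-t)$ for some $t<\theta$, and has survived since. The right side of (6) is therefore the density of the time spent at $(u,x,\theta)$. This has two consequences.

- Rounds that end with a jump from $u$ to $v$ at $(x,\theta)$ have density $\lambda_{uv}p_u\rho=\Phi_{uv}$.
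- Rounds that end at $(u,x)$ because the clock reaches $1$ have density $p_u\rho(x)$, by (6) with $\theta=1$.

If $p_u=0$, then $\mathrm{In}_u=\mathrm{Out}_u$ by (4). The immediate departure to $v$ then also has density $\Phi_{uv}$.

Adding these contributions shows that the next round starts from exactly $\nu$. In particular, no mass was discarded. Thus $\nu/(1+\Lambda)$ is stationary, and $x$ almost surely stays in $\mathcal B$.

*Conclusion.* By (6), the expected time spent at $u$ in a round is $p_u/(1+\Lambda)$. This is item 1 with $\bar h=1/(1+\Lambda)$. The sum in item 2 is the difference of two points of $\mathcal B$. Item 3 follows by dividing (5) by $1+\Lambda\in[1,2]$. ∎

Items 1 and 2 used only that $F$ is feasible and has cost at most $W$.

**Proof of Proposition 1.** This is the classical optimal-design argument of [20]. Let $g_u=p_ua_u/\varpi_u$. The limit in the statement equals $\langle g,(I+P)(I-P)^{-1}g\rangle_\varpi$. The spectrum of $P$ lies in $[0,1]$, so the limit lies between $V$ and $2V$, where $V=\langle g,(I-P)^{-1}g\rangle_\varpi$.

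The conductances $c_{uv}=\varpi_uP_{uv}$ satisfy $\sum_{e}c_e\le\frac14$. Thomson's principle, applied in each coordinate, gives

$$V=\min_{F'}\sum_e\|F'_e\|^2/c_e,$$

where $F'$ ranges over the feasible flows of (1). By Cauchy–Schwarz, $V\ge4W^2$.

Conversely, any positive conductances with sum $\frac14$ define an admissible chain with $\varpi_u=2\sum_{v\sim u}c_{uv}$. Letting $c_e\to\|F_e\|/(4W)$ gives $V\to4W^2$. ∎

## Appendix B: Proof of Theorem 1

**The instance.** Let $0<\varepsilon\le\sqrt{\beta\Delta}$ and $z_0=\Delta/(2\varepsilon)$. Let $\varphi$ have derivative $\varphi'(z)=\min\{0,-\varepsilon+\beta(z-z_0)_+\}$. For $\omega=(z,y)\in\mathbb R\times\mathbb R^d$, set

$$\mathfrak L_u(z,y)=\varphi(z)+\tfrac\beta2\|y\|^2-\langle a_u,y\rangle.\tag{7}$$

These losses are convex and $\beta$-smooth, and they satisfy Assumption 2. The initial gap is $\varepsilon z_0+\varepsilon^2/(2\beta)\le\Delta$. Moreover, $\|\nabla\mathfrak L\|^2=\varphi'(z)^2+\beta^2\|y\|^2$. A step of size $h$ at $u$ changes $y$ to $y^+$, where

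$$ha_u=(y^+-y)+\beta hy.\tag{8}$$

**Lemma 2.** *Suppose that a policy, fair or not, has $\mathcal J\le\varepsilon^2/2$ on (7). Put $X=3K\varepsilon^3/(\beta\Delta)$. Then $T\ge\Delta/(4\varepsilon^2)$, and*

$$\frac1{RT}\sum_{k,r}\mathbb E\|y_r^{(k)}\|\le X,\tag{9}$$

$$\frac1{RT}\,\mathbb E\Big[\sum_r\|y_r^{(K)}\|+\sum_{\rm steps}\beta h\|y\|\Big]\le\eta:=\frac X{\sqrt K}+\sqrt{\frac{4X\varepsilon}3}.\tag{10}$$

*Proof.* Every $z$-coordinate stays nonnegative. A step increases their sum by at most $\varepsilon h$, and collisions preserve the sum. Hence $\frac1R\sum_r\mathbb Ez_r^{(k)}\le\varepsilon T$ for every $k$. Markov's inequality gives $\mathcal J\ge\varepsilon^2(1-\varepsilon T/z_0)$, so $T\ge\Delta/(4\varepsilon^2)$.

The hypothesis also gives

$$\sum_{k,r}\mathbb E\|y_r^{(k)}\|^2\le\frac{RK\varepsilon^2}{2\beta^2}.$$

By Cauchy–Schwarz, the left side of (9) is at most $K\varepsilon/(\sqrt2\beta T)\le X$. Likewise, the first sum in (10) contributes at most $X/\sqrt K$.

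During a training stage, $y$ moves monotonically along a segment toward $a_u/\beta$. Throughout the stage, $\|y\|^2$ is thus at most the sum of its initial and final values. Collisions do not increase $\sum_r\|y_r\|^2$, and each walker's steps in a round sum to at most $1/\beta$. Therefore

$$\mathbb E\sum_{\rm steps}h\|y\|^2\le\frac{RK\varepsilon^2}{\beta^3}.$$

Since $\mathbb E\sum_{\rm steps}h=RT$, Cauchy–Schwarz bounds the contribution of the second sum in (10) by $\sqrt{K\varepsilon^2/(\beta T)}\le\sqrt{4X\varepsilon/3}$. ∎

**The carried flow.** Suppose $\mathcal J\le\varepsilon^2/2$, and define

$$\widehat F_{uv}=\frac1{RT}\,\mathbb E\Big[\sum_{\text{jumps }u\to v}y-\sum_{\text{jumps }v\to u}y\Big].$$

By (9), its cost is at most $X$.

Consider the sum of $y$ over the walkers located at $u$. It starts at zero, is preserved by collisions, and changes only through (8) and through jumps. Consequently,

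$$\sum_{v\sim u}\widehat F_{uv}=\frac{T_u}Ta_u-b_u,\qquad\sum_u\|b_u\|\le\eta.\tag{11}$$

Here $RTb_u$ is the expectation of the final sum at $u$ plus $\sum_{\text{steps at }u}\beta hy$, and the bound follows from (10).

If the policy is fair, summing (11) over $u$ gives $\sum_ub_u=0$. Send each $b_u$ from $u$ to a fixed node along a shortest path, and add these flows to $\widehat F$. The result is feasible for (1), so

$$W\le X+D\eta.\tag{12}$$

**Choice of $\varepsilon$.** Take $\varepsilon^3=\beta\Delta W/(12K)$, so that $X=W/4$. The three conditions in $K\ge K_0$ give, in order,

$$\frac{DX}{\sqrt K}\le\frac W4,\qquad\varepsilon\le\sqrt{\beta\Delta},\qquad\varepsilon\le\frac W{2D^2}.$$

The right side of (12) is then at most $W/4+W/4+W/\sqrt6<W$, a contradiction. Hence $\mathcal J>\varepsilon^2/2$. Since $2\cdot12^{2/3}<11$, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

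A *plan* is a random $N$-round schedule of starting nodes, jumps, collisions and nominal step sizes. Give each walker a *ledger* $c\in\mathbb R_+^{\mathcal U}$, initially zero. A nominal step at $u$ is added to $c_u$, and collisions average ledgers in the same way as models.

Call $|c|=\sum_uc_u$ the *age* and $\sum_uc_ua_u$ the *load*. A plan is *$\alpha$-balanced* if:

- at all times, every age is at most $1$ and every load has norm at most $\alpha$;
- the average $\bar c$ of the final ledgers satisfies $\mathbb E\bar c=\kappa p$ for some $\kappa\ge1/32$.

**Lemma 3.** *An $\alpha$-balanced plan of length $N\ge D$ yields a fair policy with the same number of walkers and*

$$\mathcal J\le C\big(\beta\Delta N/K+\alpha^2\big).$$

*If $(A/N)$-balanced plans exist for all $N\ge N_0$, where $N_0\ge D$ is an integer, then one can achieve*

$$\mathcal J\le C\big[(\beta\Delta A/K)^{2/3}+\beta\Delta N_0/K\big].\tag{13}$$

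*Proof.* Use $Q=\lfloor K/(3N)\rfloor$ epochs of $3N$ rounds. Spend the leftover rounds idle at the beginning. Since $\|\nabla\mathfrak L(0)\|^2\le2\beta\Delta$, they contribute at most $6\beta\Delta N/K$. This also settles the case $Q=0$.

In each epoch, draw a fresh plan and move the walkers to its starting nodes. Run it with all step sizes multiplied by $\tau=2^{-10}/\beta$. Then gather the walkers and average their models. The total step size used at $u$ is $R\tau\bar c_u$, so the policy is fair.

Let $\tilde\omega$ be the common model at the start of an epoch, and let $g=\nabla\mathfrak L(\tilde\omega)$. Let $\delta$ be the largest distance from $\tilde\omega$ of any model during the epoch. Induction over steps and collisions shows that a walker with ledger $c$ has a model $\omega$ satisfying

$$\Big\|\omega-\tilde\omega+\tau\sum_uc_u\nabla\mathfrak L_u(\tilde\omega)\Big\|\le\tau|c|\beta\delta.$$

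Assumption 2 at $\tilde\omega$ then gives

$$\big\|\omega-\tilde\omega+\tau|c|g\big\|\le\tau\alpha+\tau\beta\delta.\tag{14}$$

It follows that $\delta\le2\tau(\|g\|+\alpha)$.

The final average $\omega^+$ satisfies (14) with $\bar c$ in place of $c$. By smoothness,

$$\begin{aligned}
\mathfrak L(\omega^+)-\mathfrak L(\tilde\omega)
&\le-\tau|\bar c|\|g\|^2+\tau(\alpha+\beta\delta)\|g\|+\tfrac\beta2\delta^2\\
&\le-\tau|\bar c|\|g\|^2+\tau\alpha\|g\|+8\beta\tau^2(\|g\|^2+\alpha^2)\\
&\le-\tau\big(|\bar c|-\tfrac1{64}\big)\|g\|^2+33\tau\alpha^2.
\end{aligned}\tag{15}$$

The last line uses $8\beta\tau=1/128$ and $\alpha\|g\|\le\|g\|^2/128+32\alpha^2$.

Conditionally on the past, $\mathbb E|\bar c|\ge1/32$. Summing (15) over the epochs therefore bounds the average of $\mathbb E\|g\|^2$ by $64\Delta/(\tau Q)+C\alpha^2$. Every model in an epoch has gradient norm at most $\|g\|+\beta\delta\le2\|g\|+\alpha$. Since $Q\ge K/(6N)$, the first claim follows.

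For (13), take $N=\max\{N_0,\lceil(A^2K/(\beta\Delta))^{1/3}\rceil\}$. ∎

**Proof of (3).** Run the stationary walker of Lemma 1 for $N$ rounds, with nominal steps $h_k/N$. Its age is at most $1$, its load is at most $2\pi\sqrt d\,W/N$, and $\kappa=\bar h\ge\frac12$. Apply (13) with $N_0=D$.

**Part (a).** Split each nominal step into $\ell$ equal SGD steps. The intermediate loads obey the same bound by convexity.

Within an epoch, the partial sums of nominal step size times gradient noise form a martingale. Let $M$ be their largest norm. Doob's inequality gives $\mathbb EM^2\le4\sigma^2/(N\ell)$. Inequalities (14) and (15) hold pathwise with $\alpha+M$ in place of $\alpha$. The bound therefore gains the term $C\sigma^2/(N\ell)$. Also requiring $N\ge\sqrt{\sigma^2K/(\ell\beta\Delta)}$ gives the claim.

**Part (b).** Assumption 2 was used only at $\tilde\omega$. Begin each epoch by touring a spanning tree without training, which takes at most $2n$ rounds. Record $a_u=\nabla\mathfrak L_u(\tilde\omega)-\nabla\mathfrak L(\tilde\omega)$, and build the plan from these vectors in an orthonormal basis of their span. The argument is unchanged with $N_0=n$ and epochs of $5N$ rounds. ∎

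## Appendix D: Proof of Theorem 3

**The tree.** Applied to the hop metric of $G$, the construction of [19] gives a random rooted tree with leaf set $\mathcal U$ and the following properties.

- Each tree vertex $t$ can be placed at a node of $G$, with each leaf placed at itself. The edge from $t$ to its parent has an integer length $l_t\ge1$ that is at least the hop distance between their locations.
- Every root-to-leaf path has at most $H=O(\log n)$ edges and length at most $D'$, where $D\le D'=O(D)$.
- The tree distance satisfies $\mathbb E\,d_{\rm tree}(u,v)\le C\log n$ for every edge $\{u,v\}$ of $G$.

The first property holds because each vertex represents a cluster whose diameter is at most a constant multiple of the length of its child edges. We place the vertex inside its cluster and scale all lengths by that constant. We may assume that the root has at least two children, so that every tree edge separates two leaves.

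Let $p_t$ and $f_t$ be the sums of $p_u$ and $p_ua_u$ over the leaves below $t$. Since $f_t$ is the net flow of $F$ out of this set of leaves,

$$W':=\sum_tl_t\|f_t\|\le\sum_{e\in\mathcal E}\|F_e\|\,d_{\rm tree}(e).$$

Similarly, $S:=\sum_tl_t$ is at most the sum of $d_{\rm tree}(e)$ over a fixed spanning tree of $G$. By Markov's inequality, we can fix a tree with $W'\le CW\log n$ and $S\le Cn\log n$.

**The plan.** Fix a child $t_0$ of the root. For every non-root vertex $t$, set

$$m_t=1+\Big\lfloor S\Big(\frac{\|f_t\|}{W'}+\frac{p_t}{D'}+\frac{\mathbf 1\{t=t_0\}}{l_t}\Big)\Big\rfloor.$$

Assign $2l_t$ groups of $m_t$ walkers to the edge above $t$. They shuttle between its ends and take exactly $l_t$ rounds per trip, waiting on the way if necessary. Stagger them so that one group leaves each end in every round. Since $\sum_tl_tp_t\le D'$, the number of walkers is

$$R=2\sum_tl_tm_t\le8S.$$

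All walkers that finish a trip at the same tree vertex in the same round average their models. Before leaving a leaf $u$, each walker takes a nominal step $\gamma p_u/m_u$, where $\gamma=S/(2N)$. Therefore $\bar c=N\gamma p/R$, and $\kappa\ge1/16$.

Let $c_t(k)$ be the ledger of the walkers that leave $t$ in round $k$, with $c_t(k)=0$ for $k\le0$. Write $t^-$ for the parent of $t$, and $m_{tt'}$ and $l_{tt'}$ for the parameters of a tree edge. For $k\ge1$,

$$\begin{aligned}
c_t(k)&=\frac{\sum_{t'\sim t}m_{tt'}\,c_{t'}(k-l_{tt'})}{\sum_{t'\sim t}m_{tt'}}&&\text{at an internal vertex }t,\\
c_u(k)&=c_{u^-}(k-l_u)+\frac{\gamma p_u}{m_u}\mathbf e_u&&\text{at a leaf }u.
\end{aligned}\tag{16}$$

Every ledger in the plan is an average of these, so it suffices to bound their loads and ages.

**Loads.** Set $x_{\rm root}=0$ and $x_t=x_{t^-}+\gamma f_t/m_t$. At each internal vertex, $f_t$ is the sum of the values of its children, and $f_{\rm root}=0$. Hence $(x_t)$ is a time-independent solution of the recursion that (16) induces on loads.

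The difference between the load of $c_t(k)$ and $x_t$ is then an average of earlier such differences. Its norm never exceeds its initial bound, $\max_t\|x_t\|\le H\gamma W'/S$. Every load therefore has norm at most

$$2H\gamma W'/S=HW'/N.$$

**Ages.** Set $b_{\rm root}=0$ and $b_t=b_{t^-}+\gamma p_t/m_t$, so that $0\le b_t\le H\gamma D'/S$. We claim that

$$|c_t(k)|\le b_t+\gamma(k+D')/S\qquad\text{for }k\ge1-D'.$$

This is clear for $k\le0$. At non-root vertices, $(b_t)$ solves the recursion for ages exactly, and the second term increases with $k$. The induction step follows there.

At the root, the induction step follows from

$$\sum_{t:\,t^-=\rm root}m_t\Big(b_t-\frac{\gamma l_t}S\Big)=\gamma-\frac\gamma S\sum_{t:\,t^-=\rm root}m_tl_t\le0,$$

which holds because $m_{t_0}l_{t_0}\ge S$.

Thus all ages are at most $(N+(H+1)D')/(2N)$. This is at most $1$ when $N\ge N_0=(H+1)D'$. Applying (13) with $A=HW'=O(W\log^2n)$ completes the proof. ∎

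## Appendix E: Proofs of Corollary 1 and Theorem 4

**Proof of Corollary 1.** If $K\ge K_0$, then $K\ge\beta\Delta D^3/W^2$, so $\beta\Delta D/K\le\mathcal R$. The bounds for fair policies follow from Theorems 1–3.

Without fairness, build the plans from a minimizing $q$. The error bound in Lemma 3 uses $\mathbb E\bar c$ only through $\mathbb E|\bar c|\ge1/32$, so the upper bounds hold with $W^\star$.

For the lower bound, choose $\varepsilon$ so that $X=W^\star/4$. Suppose that for infinitely many $K$, some policy has $\mathcal J\le\varepsilon^2/2$. Along these $K$, we have $\eta\to0$ in (11). By compactness, a subsequence of the pairs $((T_u/T)_u,\widehat F)$ converges.

The limit is a probability vector $q$ and a flow of cost at most $W^\star/4$ with net outflow $q_ua_u$ at each $u$. Summing over $u$ gives $\sum_uq_ua_u=0$. This contradicts the definition of $W^\star$. ∎

**Proof of Theorem 4.** For simplex signatures and $c\ge0$,

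$$\Big\|\sum_uc_ua_u\Big\|^2=\frac{n\|c\|^2-|c|^2}{n-1}.\tag{17}$$

If $c$ is supported on at most $n/2$ nodes, this is at least $|c|^2/n$.

*(a)* Use instance (7), and suppose $\mathcal J\le\varepsilon^2/2$. Let $m=\lfloor n/(2R)\rfloor\ge n/(4R)$. Cut the run into windows after the rounds in a uniformly random residue class modulo $m$.

Within a window, training occurs at no more than $n/2$ nodes. Let $Y=\sum_ry_r$. By (8) and (17),

$$\frac1{\sqrt n}\sum_{\text{window}}h\le\|Y_{\rm start}\|+\|Y_{\rm end}\|+\sum_{\text{window}}\beta h\|y\|.$$

Sum over the windows, take expectations and divide by $RT$. Each round is a cut with probability $1/m$, so Lemma 2 gives

$$1/\sqrt n\le2X/m+\eta.$$

Choose $\varepsilon$ so that $X=m/(4\sqrt n)$. As $K\to\infty$, both $\varepsilon$ and $\eta$ tend to zero, and the inequality fails. For large $K$ we therefore have $\mathcal J>\varepsilon^2/2$, where $\varepsilon^3\ge\beta\Delta\sqrt n/(48RK)$.

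*(b)* Each node must export a vector of norm $1/n$, and each edge serves two nodes. Hence $W\ge\frac12$. Sending everything to one hub gives $W\le1$. The lower bound now follows from part (a) and Theorem 1.

For the upper bound, list the nodes cyclically from a uniformly random starting point. In each odd round, the walkers take nominal steps $1/N$ at the next $R$ entries of the list, jump to the hub, and average. In each even round, they move to their next entries. All ages are at most $1$, and $\mathbb E\bar c=\kappa p$ with $\kappa\ge\frac12$.

Complete passes through the list have zero total signature. By (17), a partial pass has total signature of norm at most $\sqrt n$. The common load after averaging is thus at most $\sqrt n/(RN)$, and one further step adds at most $1/N$. Apply (13) with $A=1+\sqrt n/R$ and $N_0=1$. ∎

## Appendix F: Proof of Corollary 2

Under a random placement, $\mathbb Ea_u^2=1$ and $\mathbb Ea_ua_v=-1/(n-1)$ for $u\ne v$.

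**Upper bound.** Let $\mathbf L$ be the Laplacian of the grid. Applying Cauchy–Schwarz to the electrical flow gives $W^2\le|\mathcal E|\,a^{\mathsf T}\mathbf L^+a/n^2$. Therefore

$$\mathbb EW^2\le\frac{2\operatorname{tr}\mathbf L^+}{n-1}.$$

For $0\le i,j<\sqrt n$, the eigenvalues of $\mathbf L$ are

$$4\sin^2\frac{\pi i}{2\sqrt n}+4\sin^2\frac{\pi j}{2\sqrt n}\ge\frac{4(i^2+j^2)}n.$$

Hence $\operatorname{tr}\mathbf L^+\le Cn\log n$ and $\mathbb EW^2\le C\log n$. The claim follows from Theorem 2 and Jensen's inequality.

**Topology-only policies.** Let $\Omega$ be the set of balanced sign assignments. The vectors $\hat a_u=(a_u)_{a\in\Omega}/\sqrt{|\Omega|}$ are simplex signatures.

Fix a route and step sizes. The dynamics (8) are linear and act separately on each coordinate of $y$, while $z$ does not depend on the signatures. The error on instance (7) with signatures $\hat a$ therefore equals the average, over $a\in\Omega$, of the error on (7) with signatures $a$. The proof of Theorem 4(a) with $R=1$ gives the bound.

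**Data-only policies.** Use instance (7), and include the placement in all expectations. The proof of Lemma 2 is unaffected. Suppose $\mathcal J\le\varepsilon^2/2$.

Let $y_j$ be the value of $y$ at the $j$th change of dataset. These values are independent of the placement. The walker carries $y_j$ for at least as many rounds as the distance between the two datasets. The mean distance between two distinct grid nodes is $\bar D=2\sqrt n/3$. Hence (9) gives

$$\bar D\;\mathbb E\sum_j|y_j|\le TX.$$

Multiply (8) by $a_u=\pm1$ and sum over all steps. The differences $y^+-y$ telescope between changes of dataset. With (10), this yields

$$1\le2X/\bar D+\eta.$$

For $X=\bar D/4$, this fails when $K$ is large. Thus $\mathcal J>\varepsilon^2/2$ with $\varepsilon^3=\beta\Delta\sqrt n/(18K)$, which proves the claim. ∎
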